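# Keeping the Original Data: Sharp Limits for Pooled Counterfactual Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual examples are normally added to the original sample, whereas the estimator analyzed by Zhou and Sun (2026) uses the counterfactuals alone. We ask how much spurious dependence must survive when each original is kept and given $m$ copies, generated without access to the outcome. Every valid augmentation leaves exactly the fraction $1/(m+1)$. We show that deliberately invalid augmentations do far better, and we find the optimal exponent for conditionally Gaussian data in every dimension. If nuisance and outcome have nonzero partial canonical correlations $r_1,\dots,r_d$, the least residual dependence in total variation is
$$\exp\Big\{-(2+o(1))\Big(d!\,m\prod_{j}\operatorname{arcosh}(1/r_j)\Big)^{1/d}\Big\}.$$
Attaining this exponent determines the limiting law of the counterfactuals, which for a scalar outcome is the semicircle law. If the counterfactuals must match two moments of the real nuisance, the power $1/d$ becomes $1/(d+1)$, again with an exact constant. If they must match its whole law, the decay is only polynomial.

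## 1 Introduction

Counterfactual data augmentation edits the nuisance features of a training example and leaves its features of interest alone. A model is then fitted to the edited and unedited examples together (Lu et al., 2020; Kaushik et al., 2020). Zhou and Sun (2026) study the method as M-estimation. They call an augmentation *valid* if the edited nuisance is independent of the outcome given the features of interest, and they obtain oracle inference under that condition.

Their empirical risk contains only the edited examples. When the originals are put back, a valid augmentation dilutes the spurious dependence by the factor $m+1$ and does nothing more. Bringing that dependence below the sampling error of $n$ observations then takes of order $\sqrt n$ copies per observation.

This article asks whether the copies can instead be designed to *cancel* the originals. Exact cancellation is familiar when one can enumerate a discrete attribute or a finite group orbit (Lu et al., 2020; Chen et al., 2020). For a Gaussian nuisance and outcome it is impossible, by a theorem of Rassouli and Gündüz (2021). To our knowledge, the best approximate cancellation has not been determined.

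We make four contributions. (i) We find the exact exponent of the least residual dependence for Gaussian data of any dimension (Theorem 1). In the running example of Zhou and Sun, it reduces the number of copies from order $\sqrt n$ to order $\log n$. (ii) We prove that all augmentations attaining this exponent have the same limiting output law (Theorem 2). (iii) We find the exact exponent under the moment matching used in Zhou and Sun's sensitivity model (Theorem 3). (iv) We bound the effect of misspecification, and give a closed-form kernel that cancels the dependence exactly for categorical outcomes (Propositions 1 and 2). Complete proofs are in the Supplement that follows the text.

## 2 Methodology

### 2.1 Framework and Notation

Let $X_1$ be the features of interest, $X_2$ the nuisance and $Y$ the outcome. As in Zhou and Sun, an augmentation sees only $X=(X_1,X_2)$. It keeps $X_1$ and draws $\tilde X_2$ from a Markov kernel $K(X_2,\cdot)$, which may depend on $X_1$. It is valid if $\tilde X_2\perp Y\mid X_1$.

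We write $\|\mu\|=|\mu|(\text{whole space})$ for a signed measure, and $\mathrm{TV}(P,P')=\|P-P'\|/2$. Densities are identified with the measures they define.

### 2.2 The Pooled Estimator

With $m\ge1$ copies $\tilde X_{ij}$ of each observation, the pooled estimator minimizes
$$\frac1{n(m+1)}\sum_{i=1}^n\Big[\ell(Y_i,f_\theta(X_i))+\sum_{j=1}^m\ell(Y_i,f_\theta(\tilde X_{ij}))\Big].$$
A uniformly chosen row of the pooled sample has the form $(X_1,W,Y)$, where
$$W\mid X,Y\ \sim\ \frac{\delta_{X_2}+mK(X_2,\cdot)}{m+1}.$$
Dependent or non-identically distributed copies are covered by letting $K$ be the average of their marginal kernels.

**Definition 1 (Residual dependence).** Put
$$\beta_m(K)=\mathbb E\,\mathrm{TV}\big(P_{Y\mid X_1,W},\,P_{Y\mid X_1}\big),$$
and let $\beta_m^\infty(K)$ be the essential supremum of the same distance. Write $\beta_0$ for the value of the expectation without augmentation.

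An unrestricted model trained by log loss on the pooled population learns $P_{Y\mid X_1,W}$. Thus $\beta_m$ is its mean distance from the oracle that uses $X_1$ alone, and $\beta_m^\infty$ is its worst-case distance.

Equivalently, $\beta_m=\mathbb E\,\mathrm{TV}(P_{W,Y\mid X_1},P_{W\mid X_1}\otimes P_{Y\mid X_1})$. It is therefore the largest difference, over losses with values in $[0,1]$, between the pooled risk and the risk under the valid augmentation that samples from $P_{W\mid X_1}$.

For a valid $K$, the copies contribute nothing to the difference between the joint and product laws. Hence
$$\beta_m(K)=\frac{\beta_0}{m+1}\qquad\text{for every valid }K. \tag{1}$$

Partial correlation would be too weak a criterion here. One copy reflected about $\mathbb E[X_2\mid X_1]$ makes it vanish, but can leave nonlinear dependence for a flexible model to use.

### 2.3 Comparison with Related Problems

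Designing a channel whose output is independent of a hidden variable is the problem of perfect privacy (Calmon et al., 2015). Rassouli and Gündüz (2021) reduce its finite-alphabet versions to linear programs. They also show that, for a correlated Gaussian pair, independence from the hidden variable forces independence from the input. This excludes $\beta_m(K)=0$ but gives no rate. Samy et al. (2020) hide an item from a finite alphabet in a set that must be independent of a latent attribute. Our requirement concerns only a random member of the set.

Wu and Verdú (2010) and Ma et al. (2024) obtain exponential rates for approximating a Gaussian by a finite Gaussian mixture. Their constraint is the number of atoms. Ours places no restriction on support, but requires an atom at the observed value for every possible observation.

Several of our tools are classical. Cancellation by design is the idea behind antithetic variates (Hammersley and Morton, 1956). Our lower bound uses the extremal polynomial of the Christoffel function (Szegő, 1975), in the manner of the counting bounds for designs (Delsarte et al., 1977). Our upper bound uses the quadrature of Ben Ghanem and Frappier (1998), whose weight at the origin is the constant in an extremal problem of Siegel (1935).

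## 3 Asymptotic Properties

### 3.1 Assumptions

**Assumption 1 (Gaussian nuisance and outcome).** Given $X_1$, the finite-dimensional vector $(X_2,Y)$ is Gaussian, with an arbitrary measurable mean and a fixed nonsingular covariance. Its nonzero canonical correlations are $r_1,\dots,r_d\in(0,1)$, with $d\ge1$.

A scalar outcome has $d=1$, whatever the dimension of the nuisance. Define
$$a_j=\operatorname{arcosh}(1/r_j),\qquad c_a=2^d\,d!\prod_{j=1}^d a_j,\qquad L_m=(c_am)^{1/d}.$$
Let $U\in\mathbb R^d$ collect the conditionally centered canonical variates of $X_2$, scaled so that $\operatorname{Var}(U_j)=\coth a_j$. Let $\tilde U$ be the same affine function of $\tilde X_2$.

Constants $C$ may change from line to line. They depend only on $a=(a_1,\dots,a_d)$ and can be chosen uniformly on compact subsets of $(0,\infty)^d$.

### 3.2 The Optimal Rate

**Theorem 1 (Least residual dependence).** *Under Assumption 1, for all large $m$,*
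$$C^{-1}m^{-4}e^{-L_m}\ \le\ \inf_K\beta_m(K)\ \le\ \inf_K\beta_m^\infty(K)\ \le\ \exp\big\{-L_m+C\sqrt{L_m\log L_m}\big\}.$$

*Sketch of proof.* Mehler's formula expands the joint density in Hermite functions. Residual dependence $e^{-L}$ requires nearly cancelling the modes whose coefficients exceed $e^{-L}$. Their span contains the squares of polynomials of half the degree, times a Gaussian. Testing against these squares shows that about $L^d/c_a$ copies are necessary. Conversely, we surround each nuisance value with a local quadrature rule that cancels the relevant frequencies. The total cost is a phase-space volume, again equal to $L^d/c_a$. The complete proof is in Sections S1–S4. ∎

The mean and worst-case criteria thus have the same exponent. The pooled law of $W$ dominates a multiple of the Gaussian law, so the upper bound also controls the distance from the oracle under every absolutely continuous shift of the nuisance. By (1), an optimal augmentation must be invalid when considered by itself.

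### 3.3 The Law of Optimal Counterfactuals

For $w,\xi\in\mathbb R^d$, put
$$H(w,\xi)=\tfrac12\sum_ja_j(w_j^2+\xi_j^2),\qquad D_L(w)=(4\pi)^{-d}\operatorname{vol}\{\xi:H(w,\xi)\le L\}.$$
Thus $D_L(w)$ is proportional to $(2L-\sum_ja_jw_j^2)_+^{d/2}$. Integration over the ellipsoid $\{H\le L\}\subset\mathbb R^{2d}$ gives
$$\int D_L=\frac{L^d}{c_a},\qquad \int w_j^2D_L(w)\,dw=\frac{L^{d+1}}{(d+1)a_jc_a}. \tag{2}$$
In particular, $D_{L_m}/m$ is a probability density.

**Theorem 2 (Semicircle law).** *Under Assumption 1, let $K_m$ be any sequence with $\log\beta_m(K_m)\sim-L_m$. Then*
$$\mathbb E\,\mathrm{TV}\big(P_{\tilde U\mid X_1},\,D_{L_m}/m\big)\to0 .$$
*For $d=1$, the law of $\tilde U/\sqrt m$ converges in total variation to the density $(2\pi)^{-1}\sqrt{4-t^2}$ on $[-2,2]$.*

*Proof.* See Section S4. ∎

For a scalar outcome, a typical optimal counterfactual therefore lies of order $\sqrt m$ standard deviations from the mean of the real nuisance.

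## 4 Realism and Robustness

### 4.1 Matching the Real Nuisance

Such extreme edits may be unacceptable. The sensitivity model of Zhou and Sun admits only augmentations that reproduce the first two conditional moments of the nuisance. This restriction changes the order of the exponent.

**Theorem 3 (The cost of realistic copies).** *Suppose Assumption 1 holds.*

*(a) Restrict $K$ so that $\tilde X_2$ and $X_2$ have the same mean and covariance given $X_1$. Then $\inf_K\beta_m(K)$ and $\inf_K\beta_m^\infty(K)$ both equal $\exp\{-(1+o(1))L_m'\}$, where*
$$L_m'=\Big((d+1)\,c_a\,m\,\min_j a_j\coth a_j\Big)^{1/(d+1)}.$$

*(b) Restrict $K$ so that $\tilde X_2$ and $X_2$ have the same law given $X_1$. Then $m^{-C}\le\inf_K\beta_m(K)\le\beta_0/(m+1)$ for large $m$.*

*Proof.* See Section S4. ∎

### 4.2 Misspecification

**Proposition 1 (Stability).** *Fix $X_1=x_1$, and let $K_m$ be the kernel constructed for Theorem 1 from a Gaussian law $P'$. If the true conditional law of $(X_2,Y)$ is any law $P$, then the residual dependence at $x_1$ is at most*
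$$\exp\big\{-L_m+C\sqrt{L_m\log L_m}\big\}+Cm^{-1/2}\,\mathrm{TV}(P,P').$$

*Proof.* See Section S5. ∎

Suppose, for example, that Assumption 1 holds with $d$ known. Suppose also that an independent pilot sample estimates the Gaussian law with total variation error $O_p(n^{-1/2})$, averaged over $X_1$. Taking $m=\lceil(\log n)^d/c_a\rceil$, with $c_a$ estimated, gives residual dependence $o_p(n^{-1/2})$.

### 4.3 Categorical Outcomes

**Proposition 2 (Exact cancellation).** *Fix $X_1=x_1$. Suppose $Y$ takes $k\ge2$ values and the nuisance is arbitrary. For every $m\ge k-1$, the kernel (11) makes $W$ independent of $Y$. There are laws for which no smaller $m$ suffices.*

*Proof.* See Section S5. ∎

For a finite nuisance alphabet, the count $k-1$ can also be derived from the extreme-point argument of Rassouli and Gündüz (2021). Our kernel uses the change of density of Lewis (1978) and applies on any space.

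## 5 A Worked Example

The running model of Zhou and Sun is $Y=X_1+\varepsilon$ and $X_2=\rho Y+\eta$, with independent standard normal $X_1,\varepsilon,\eta$. For $\rho\neq0$ we have $d=1$ and
$$q:=e^{-2a_1}=\frac{\sqrt{1+\rho^2}-1}{\sqrt{1+\rho^2}+1},\qquad U=\frac{X_2-\rho X_1}{(1+\rho^2)^{1/4}}.$$
Their value $\rho=0.8$ gives $q\approx0.123$. Equation (1) and Theorems 1 and 3 specialize as follows.

| Augmentation | Residual dependence | Copies needed to reach $n^{-1/2}$ |
|---|---|---|
| Any valid kernel | $\beta_0/(m+1)$ | $\sim\beta_0\sqrt n$ |
| Best with the law matched | $m^{-\Theta(1)}$ | $n^{\Theta(1)}$ |
| Best with two moments matched | $q^{(1+o(1))(1+\rho^2)^{1/4}\sqrt m}$ | $\sim(\log n)^2/\big(4\sqrt{1+\rho^2}\,\log^2q\big)$ |
| Best unrestricted | $q^{(1+o(1))m}$ | $\sim\log n/\big(2\log(1/q)\big)$ |

## 6 Discussion and Conclusion

When the originals are kept, it is the pooled sample that should be nearly valid, and asking the copies to be valid is costly. For Gaussian data we have found the best exponent, the output law it forces, and the cost of matching moments.

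**Access to the outcome.** The lower bounds use the convention that the augmentation does not see $Y$. To see that this matters, rescale a scalar pair so that $X_2\mid Y\sim N(Y,1)$, and let $\varphi$ be the standard normal density. For $t=m\sqrt{\pi/2}$, the envelope $\varphi^*(w)=\max_{|y|\le t}\varphi(w-y)$ has mass $m+1$. Such envelopes also define maximal leakage (Issa et al., 2020). Drawing the copies from $(\varphi^*-\varphi(\cdot-Y))/m$ when $|Y|\le t$ makes the law of $W$ the same for all those outcomes. The residual dependence is then at most $2\mathbb P(|Y|>t)=e^{-\Theta(m^2)}$.

**Scope.** An analyst who can discard the originals, and has a valid augmentation, can avoid the problem. Our results concern procedures that keep the originals at the same weight as each copy. The constructions require an editable nuisance and a model for its dependence on the outcome, which permutation does not need. The Gaussian upper bounds are asymptotic, and we make no claim about their constants at small $m$.

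## Supplement: Proofs

### S1 Reduction and Classical Facts

Condition on $X_1=x_1$. Canonical coordinates identify $X_2$ with $(U,U')$ and $Y$ with $(V,V')$. The pairs $(U_j,V_j)$ are independent and centered, with correlation $r_j$ and both variances $\coth a_j$. The blocks $U'$ and $V'$ are standard normal, and are independent of each other and of $(U,V)$.

It suffices to treat $(U,V)$. Given a kernel on $(U,U')$, average it over the input $U'$ and retain the first output block. By data processing, this does not increase $\beta_m$. Conversely, extend a kernel on $U$ by redrawing $U'$ independently in each copy. This changes neither $\beta_m$ nor $\beta_m^\infty$. Both operations preserve the restrictions in Theorem 3, and the reduced problem does not depend on $x_1$.

For a kernel $J$ and an integrable $f$, write $fJ=\int f(x)J(x,\cdot)\,dx$. Let $p$ be the density of $(U,V)$, with marginals $p_U,p_V$, and put
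$$S(x,\cdot)=\delta_x+mK(x,\cdot),\qquad\Lambda=p_US.$$
Thus $\Lambda/(m+1)$ is the law of $W$. Our Fourier convention is $\hat f(\xi)=\int f(u)e^{-i\xi\cdot u}du$.

Let $\psi_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal Hermite functions in $L^2(\mathbb R^d)$. Each is a polynomial times $e^{-|x|^2/2}$. We use four known facts.

**(F1)** We have $|\psi_\alpha|\le1$ (Indritz, 1961). The three-term recurrence then gives $(1+|x|)^k|\psi_\alpha(x)|\le C_k(1+|\alpha|)^{k/2}$ for each integer $k\ge0$.

**(F2)** Mehler's formula (Folland, 1989, Chapter 1) gives, for a constant $c>0$,
$$p(x,y)=\prod_j\frac1{2\pi}\exp\Big\{-\frac{\coth a_j}{2}(x_j^2+y_j^2)+\frac{x_jy_j}{\sinh a_j}\Big\}=c\sum_\alpha e^{-a\cdot\alpha}\psi_\alpha(x)\psi_\alpha(y).$$

**(F3)** Put $F_{w,\alpha}(u)=e^{-|u|^2/2}\psi_\alpha(w+u)$ and $\omega_j=(w_j^2+\xi_j^2)/2$. The Bargmann transform of the Hermite functions (Folland, 1989, Chapter 1) gives
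$$|\hat F_{w,\alpha}(\xi)|^2=\pi^{d/2}\prod_je^{-\omega_j}\frac{\omega_j^{\alpha_j}}{\alpha_j!}.$$

**(F4)** For each closed solid ellipsoid $E$ centered at $0$, there is a tempered measure $\sigma_E\ge\delta_0$ such that
$$\int f\,d\sigma_E=(4\pi)^{-d}\operatorname{vol}(E)\int f(u)\,du$$
for all Schwartz functions $f$ with $\operatorname{supp}\hat f\subset E$.

For $d=1$, (F4) is Poisson summation. For a ball and radial $f$, it is the formula of Ben Ghanem and Frappier (1998), as stated in Cohn (2002, Theorem 3.1), divided by its weight at the origin. The remaining weights are positive and sit on spheres. Averaging $f$ over rotations and making a linear change of variables gives the general statement.

Finally, let $I_L=\{\alpha:a\cdot\alpha\le L\}$, and let $P_L$ be the orthogonal projection onto $\operatorname{span}\{\psi_\alpha:\alpha\in I_L\}$. Comparing lattice points with unit cubes gives
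$$L^d/c_a\le|I_{L/2}|\le(L+C)^d/c_a. \tag{3}$$

### S2 A Lower Bound on the Pooled Law

Let $\gamma$ be the standard normal density on $\mathbb R^d$, and $h_\alpha$ its orthonormal Hermite polynomials. Define
$$G_L=\gamma\sum_{\alpha\in I_{L/2}}h_\alpha^2,\qquad\text{so that}\quad\int G_L=|I_{L/2}|.$$
For $d=1$, this is the one-point function of the Gaussian unitary ensemble (Mehta, 2004).

**Lemma 1.** *For every kernel $K$, every $L\ge1$ and every Borel set $B$,*
$$\int_BG_L\le\Lambda(B)+CL^{3d}e^L(m+1)\beta_m(K).$$

*Proof.* Write $\beta=\beta_m(K)$. Suppose $f=\int p(\cdot,y)t(y)\,dy$ with $|t|\le1$. For every measurable $\chi$ with $|\chi|\le1$,
$$\int\chi\,d\Big(fS-\Lambda\int f\Big)=(m+1)\operatorname{Cov}\big(\chi(W),t(V)\big)\le2(m+1)\beta.$$
By (F2), the choice $t=\psi_\kappa$ gives $f=ce^{-a\cdot\kappa}\psi_\kappa$. Hence
$$\Big\|\psi_\kappa S-\Lambda\int\psi_\kappa\Big\|\le Ce^L(m+1)\beta\qquad(\kappa\in I_L).$$

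Let $\alpha,\alpha'\in I_{L/2}$. The function $h_\alpha h_{\alpha'}\gamma$ is a combination of the $\psi_\kappa$ with $\kappa\le\alpha+\alpha'$ coordinatewise, and all these indices lie in $I_L$. By (F1), each coefficient has modulus at most $\int|h_\alpha h_{\alpha'}|\gamma\le1$. Therefore
$$\big\|(h_\alpha h_{\alpha'}\gamma)S-\mathbf 1\{\alpha=\alpha'\}\Lambda\big\|\le CL^de^L(m+1)\beta. \tag{4}$$

Let $h(x)=(h_\alpha(x))_{\alpha\in I_{L/2}}$ and $v(w)=h(w)/|h(w)|$. The latter is well defined because $h_0=1$. Since $S(x,\cdot)\ge\delta_x$,
$$\begin{aligned}\int_BG_L&\le\iint\mathbf 1_B(w)\,\langle v(w),h(x)\rangle^2\,\gamma(x)\,S(x,dw)\,dx\\&=\sum_{\alpha,\alpha'}\int_Bv_\alpha v_{\alpha'}\,d\big[(h_\alpha h_{\alpha'}\gamma)S\big].\end{aligned}$$
Apply (4) to these $O(L^{2d})$ terms and use $\sum_\alpha v_\alpha^2=1$. ∎

### S3 Construction of the Augmentation

**Lemma 2.** *There is a constant $C_0$ with the following property. Let $L$ be large, let $m\ge(L+C_0\sqrt{L\log L})^d/c_a$, and let $\nu$ be any probability measure on $\mathbb R^d$. Then there is a Markov kernel $K$ such that:*

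*(i) $\beta_m^\infty(K)\le L^Ce^{-L}$;*

*(ii) $\Lambda=\lambda_1+(m+1-\int\lambda_1)\nu$, where the function $\lambda_1\ge0$ does not depend on $m$ or $\nu$, and*
$$\int(1+|w|^2/L)\,|\lambda_1-D_L|\,dw=o(L^d);$$

*(iii) $\sup_x\|S(x,\cdot)-\Lambda_0\|\le CL^{d/2}$ for some measure $\Lambda_0$.*

*Proof.* **Step 1: local quadrature.** Put $L_1=L+C_1\sqrt{L\log L}$, with $C_1$ chosen in Step 2. The function $\sqrt H$ is a norm on $\mathbb R^{2d}$. Let $c_0$ be its maximum on $[-\frac12,\frac12]^d\times\{|\xi|\le1\}$, and set
$$L_2=(\sqrt{L_1}+c_0)^2,\qquad L_3=(\sqrt{L_1}+2c_0)^2 .$$
(In this proof $L_1,L_2,L_3$ denote these three levels.)

Partition $\mathbb R^d$ into unit cubes $Q$ with centers $w_Q$. Call $Q$ *active* if it meets $\{w:H(w,0)\le L_1\}$, and in that case put $E_Q=\{\xi:H(w_Q,\xi)\le L_2\}$. By the triangle inequality,
$$w\in Q,\ H(w,\xi)\le L_1\quad\Longrightarrow\quad E_Q\text{ contains the closed unit ball about }\xi. \tag{5}$$
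In particular, every $E_Q$ contains the unit ball about $0$.

Fix a Schwartz function $b$ with $0\le b\le1=b(0)$ and $\hat b$ supported in the unit ball. The squared modulus of the Fourier transform of a smooth probability density supported in the ball of radius $1/2$ will do. For $w$ in an active cube $Q$, define
$$D(w)=(4\pi)^{-d}\operatorname{vol}(E_Q),\qquad\mu_w(du)=b(u)\big(\sigma_{E_Q}(du)-D(w)\,du\big).$$
For all other $w$, put $D(w)=0$ and $\mu_w=\delta_0$. The triangle inequality gives $D_{L_1}\le D\le D_{L_3}$.

On active cubes, (F4) gives $\int b\,d\sigma_{E_Q}=D(w)\int b$, so $\|\mu_w\|\le CD(w)\le CL^{d/2}$. Applying (F4) to $e^{-i\xi\cdot u}b(u)$ and using (5), we obtain
$$\hat\mu_w(\xi)=0\qquad\text{whenever }H(w,\xi)\le L_1. \tag{6}$$
On inactive cubes, (6) is vacuous. Define the linear functional
$$\tau_w(f)=\int f(w+u)\,e^{-|u|^2/2}\,\mu_w(du).$$

**Step 2: $\tau_w$ nearly annihilates the low modes.** Let $\bar a=\max_ja_j$, and let $N_j$ be independent Poisson variables with the means $\omega_j$ of (F3). Then $a\cdot N$ has mean $H=H(w,\xi)$. For $s\ge0$, the inequality $e^{-z}\le1-z+z^2/2$ gives
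$$\mathbb P(a\cdot N\le L)\le\exp\{sL-sH+s^2\bar aH/2\}.$$
When $H\ge L$, the best $s$ gives the bound $\exp\{-(H-L)^2/(2\bar aH)\}$. For $\alpha\in I_L$, the product in (F3) equals $\mathbb P(N=\alpha)\le\mathbb P(a\cdot N\le L)$. Fourier inversion and (6) therefore yield
$$|\tau_w(\psi_\alpha)|\le CL^{d/2}\int_{\{\xi:\,H>L_1\}}\exp\Big\{-\frac{(H-L)^2}{4\bar aH}\Big\}\,d\xi .$$
Summing over $\alpha$ and integrating over $w$,
$$\int(1+|w|^2)\sum_{\alpha\in I_L}|\tau_w(\psi_\alpha)|\,dw\le CL^{3d/2}\int_{L_1}^\infty t^d\exp\Big\{-\frac{(t-L)^2}{4\bar at}\Big\}dt.$$
The exponential is at most $L^{-C_1^2/(8\bar a)}$ on $[L_1,2L]$ and at most $e^{-t/(16\bar a)}$ beyond $2L$. Fix $C_1$ so large that the right side tends to zero. Put
$$e_w=\sum_{\alpha\in I_L}\tau_w(\psi_\alpha)\psi_\alpha,\qquad\epsilon(w)=(1+|w|)^{-d-3}+\sum_{\alpha\in I_L}|\tau_w(\psi_\alpha)|,\qquad\lambda=D+\epsilon.$$
Then $|e_w(x)|\le\epsilon(w)$ for all $x$, and $\int(1+|w|^2)\epsilon\le C$.

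**Step 3: a nonnegative kernel.** With $g(u)=b(u)e^{-|u|^2/2}$, define
$$\begin{aligned}M(x,B)={}&\sum_{Q\text{ active}}\int\mathbf 1\{x-u\in B\cap Q\}\,g(u)\,(\sigma_{E_Q}-\delta_0)(du)\\&+\int_B\big[D(w)\{1-g(x-w)\}+\epsilon(w)-e_w(x)\big]\,dw.\end{aligned}$$
Both terms are nonnegative. The first has total mass at most
$$\sum_{Q\text{ active}}\ \sup_{u\in x-Q}e^{-|u|^2/2}\int b\,d\sigma_{E_Q}\le CL^{d/2}.$$
The second differs from $\lambda$ in norm by at most $(\sup D)\int g+\int\epsilon\le CL^{d/2}$. Consequently, the signed kernel $T(x,\cdot)=\delta_x+M(x,\cdot)-\lambda$ satisfies
$$\sup_x\|T(x,\cdot)\|\le CL^{d/2}. \tag{7}$$

Both $\int\lambda$ and $M(x,\mathbb R^d)$ are thus at most $L_3^d/c_a+CL^{d/2}$, which is at most $m$ if $C_0$ is large enough. Hence
$$K(x,\cdot)=\frac1m\Big[M(x,\cdot)+\{m-M(x,\mathbb R^d)\}\nu\Big]$$
is a Markov kernel. With $\Lambda_0=\lambda+(m+1-\int\lambda)\nu$, we have $\Lambda_0\ge\lambda+\nu$ and
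$$S(x,\cdot)=\Lambda_0+T(x,\cdot)-T(x,\mathbb R^d)\,\nu. \tag{8}$$
Together with (7), this proves (iii).

**Step 4: the residual dependence.** Let $f$ be a Schwartz function. At a point $w$ of an active cube $Q$, the first term of $M$ contributes to $fM$ the density
$$\int f(w+u)g(u)\,\sigma_{E_Q}(du)-f(w).$$
It contributes nothing on inactive cubes. The second term contributes
$$\lambda(w)\int f-D(w)\int f(w+u)g(u)\,du-\tau_w(P_Lf).$$
Adding $f(w)-\lambda(w)\int f$, we find on cubes of both kinds that
$$(fT)(w)=\tau_w(f-P_Lf).$$

Write $p_y=p(\cdot,y)$. By (F1) and (F2),
$$\int|(p_y-P_Lp_y)(x)|\,dy\le c\sum_{\alpha\notin I_L}e^{-a\cdot\alpha}\|\psi_\alpha\|_1|\psi_\alpha(x)|\le L^Ce^{-L}(1+|x|)^{-d-3}.$$
On active cubes $\|\mu_w\|\le C\lambda(w)$. On the others, $\tau_w$ is evaluation at $w$ and $\lambda(w)\ge(1+|w|)^{-d-3}$. In both cases,
$$\int|(p_yT)(w)|\,dy\le L^Ce^{-L}\lambda(w). \tag{9}$$

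By (8), the law of $(W,V)$ has density $p_V(y)+\zeta(w,y)$ with respect to $\Lambda_0(dw)\,dy/(m+1)$, where
$$\zeta(w,y)=\frac{(p_yT)(w)}{\lambda(w)}\,\frac{d\lambda}{d\Lambda_0}(w)-(p_yT)(\mathbb R^d)\,\frac{d\nu}{d\Lambda_0}(w).$$
Both Radon–Nikodym derivatives are at most $1$, and $\int\lambda\le CL^d$. So (9) gives $\int|\zeta(w,y)|\,dy\le\eta$ for $\Lambda_0$-almost every $w$, where $\eta=L^Ce^{-L}$. After normalization, the law of $V$ given $W=w$ is within $\eta/(1-\eta)$ of $p_V$ in total variation. This proves (i).

Finally, (8) gives the formula in (ii) with $\lambda_1=\lambda+p_UT=p_U+p_UM\ge0$. We have $0\le D-D_L\le D_{L_3}-D_L$, and the last function has mass $o(L^d)$ and support in $\{|w|^2\le CL\}$. The estimate in (ii) now follows from (9) and the moment bound on $\epsilon$. ∎

### S4 Proofs of the Theorems

**Proof of Theorem 1.** Apply Lemma 1 with $B=\mathbb R^d$ and $L=(c_a(m+2))^{1/d}=L_m+O(1)$. By (3), $\int G_L\ge m+2$, while $\Lambda(\mathbb R^d)=m+1$. Hence $1\le Cm^4e^{L_m}\beta_m(K)$.

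For the upper bound, apply Lemma 2(i) with $L=L_m-C_0\sqrt{L_m\log L_m}$ and $\nu=p_U$. ∎

**Proof of Theorem 2.** We use the following observation twice. If finite measures satisfy $\mu(B)\le\mu'(B)+t$ for all $B$, then
$$\|\mu-\mu'\|\le2t+\mu'(\mathbb R^d)-\mu(\mathbb R^d).$$

First take the kernel of Lemma 2 at level $L+\sqrt L$, with the least admissible $m$. Then $m\sim L^d/c_a$, and (ii) gives $\|\Lambda-D_L\|=o(L^d)$. By (i), the error term of Lemma 1 at level $L$ tends to zero. The observation and (3) give $\|G_L-\Lambda\|=o(L^d)$. Therefore
$$\|G_L-D_L\|=o(L^d). \tag{10}$$

Now let $K_m$ be as in the theorem. Choose $\delta_m\to0$ with $\delta_m\ge L_m^{-1/2}$ and $\beta_m(K_m)\le e^{-(1-\delta_m)L_m}$. By Markov's inequality, outside a set of values $x_1$ of vanishing probability, the conditional residual dependence is at most $e^{-(1-2\delta_m)L_m}$.

For such $x_1$, apply Lemma 1 with $L=(1-3\delta_m)L_m$. Its error term tends to zero uniformly, and $\int G_L\sim m$. The observation and (10) give $\|\Lambda-D_L\|=o(m)$. By (2) and monotonicity, $\|D_L-D_{L_m}\|=o(m)$. The conditional law of $\tilde U$ is $(\Lambda-p_U)/m$, which proves the first claim.

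For $d=1$ we have $L_m=2a_1m$, so $D_{L_m}(w)=(2\pi)^{-1}(4m-w^2)_+^{1/2}$. ∎

**Proof of Theorem 3.** (a) The restriction says that $\int w\,d\Lambda=0$ and $\int ww^\top d\Lambda=(m+1)\operatorname{diag}(\coth a_j)$. Fix $\delta\in(0,1)$, and let $i$ minimize $a_i\coth a_i$.

Suppose that admissible kernels satisfy $\beta_m\le e^{-(1+2\delta)L_m'}$ along a subsequence. Put $L=(1+\delta)L_m'$. By Lemma 1 and (10), the positive part of $D_L-\Lambda$ has mass $o(L^d)$. It is supported in $\{|w|^2\le CL\}$, so (2) gives
$$(m+1)\coth a_i\ge\int w_i^2D_L-o(L^{d+1})=\big((1+\delta)^{d+1}-o(1)\big)\,m\coth a_i .$$
This is a contradiction, and the lower bound follows.

For the upper bound, use Lemma 2 with $L=(1-\delta)L_m'$. This is allowed because $L^d=o(m)$. Put $s=m+1-\int\lambda_1$, so that $s\sim m$. By (ii), the restriction holds if $\nu$ has mean and second-moment matrix
$$-\frac1s\int w\lambda_1,\qquad\frac1s\Big[(m+1)\operatorname{diag}(\coth a_j)-\int ww^\top\lambda_1\Big].$$
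By (ii), (2) and the symmetry of $D_L$, the mean tends to zero. The matrix tends to the diagonal matrix with entries
$$\coth a_j-(1-\delta)^{d+1}\,\frac{a_i\coth a_i}{a_j}>0 .$$
A Gaussian $\nu$ with these moments therefore exists for large $m$. Apply (i), and let $\delta\downarrow0$.

(b) Here $\Lambda=(m+1)p_U$. Let $B=\{w:H(w,0)\ge L/2\}$. By scaling, $\int_BD_L$ is a positive constant times $L^d$, so (10) gives $\int_BG_L\ge2$ for large $L$. The Gaussian tail bound gives $\Lambda(B)\le1$ when $L$ is a sufficiently large multiple of $\log m$. Lemma 1 then yields $\beta_m(K)\ge m^{-C}$. The upper bound is (1) for the kernel $K(x,\cdot)=p_U$. ∎

### S5 Proofs of the Propositions

**Proof of Proposition 1.** Extend the kernel to $(U,U')$ as in Section S1, and let $\gamma'$ be the standard normal law on the second block. Lemma 2(iii) and $L^d\le Cm$ give
$$\sup_x\|S(x,\cdot)-\Lambda_0\otimes\gamma'\|\le2+CL^{d/2}\le C\sqrt m .$$
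Put $\Delta_P=P-P_{X_2}\otimes P_Y$, and let kernels act on the nuisance coordinate. The residual dependence under $P$ is $\|\Delta_PS\|/(2m+2)$.

The measure $\Delta_P-\Delta_{P'}$ has norm at most $6\,\mathrm{TV}(P,P')$. Its $Y$-marginal is zero, so the constant kernel $\Lambda_0\otimes\gamma'$ annihilates it. Hence $\|(\Delta_P-\Delta_{P'})S\|\le C\sqrt m\,\mathrm{TV}(P,P')$. The triangle inequality and the bound proved for $K_m$ under $P'$ finish the proof. ∎

**Proof of Proposition 2.** Let $\pi$ be the conditional law of the nuisance. Let $\mathcal V\subset L^1(\pi)$ be spanned by the differences of the class-conditional densities, and put $s=\dim\mathcal V\le k-1$. If $s=0$, every kernel works, so assume $s\ge1$.

By the theorem of Lewis (1978), every $s$-dimensional subspace of $L^1(\pi)$ has a basis $v=(v_1,\dots,v_s)$ with
$$\int\frac{v_iv_j}{|v|}\,d\pi=\frac{\mathbf 1\{i=j\}}s,$$
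where $|v|$ is the Euclidean norm and $0/0=0$. Take such a basis of $\mathcal V$. Then $\mu=|v|\pi$ is a probability measure, and $\phi=v/|v|$ satisfies $\int\phi\,d\mu=\int v\,d\pi=0$. Since $|\phi|\le1$ and $s\le m$,
$$K(x,dw)=\Big(1-\frac sm\langle\phi(x),\phi(w)\rangle\Big)\mu(dw) \tag{11}$$
is a Markov kernel. The orthogonality relations give $(v_j\pi)K=-v_j\pi/m$. Thus $S=I+mK$ annihilates $\mathcal V$, and $W$ has the same law in every class.

For sharpness, let the nuisance take $k$ values, with linearly independent class-conditional laws. Their differences span all signed measures of total mass zero. Independence therefore forces all rows $S(x,\cdot)$ to coincide. The common row gives mass at least $1$ to each of the $k$ points, so $m+1\ge k$. ∎
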